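\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{P}{\to}}

\title{A short proof of the limit distributions for the order restricted
estimator in an additive hazard model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof that the monotone estimator of Anevski
and Merai, for a parameter function in the Aalen additive hazard model,
converges at rate $n^{1/3}$ to a multiple of the Chernoff distribution. One
application of Lenglart's inequality shows that the rescaled noise grows at
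most linearly, and a comparison with supporting lines then shows that the
least concave majorants converge. No truncation theorem, dyadic decomposition
or argmax theorem is needed. The argument gives the limits of the majorant and
of its slope jointly. It also corrects a constant and a centering in the
original statements.
\end{abstract}

\section{Introduction}

In this paper we derive, by a direct argument, the pointwise limit
distributions of the order restricted estimators that Anevski and Merai
\cite{AM} introduced for the Aalen model with right-censored data.

In that model an individual with covariates $z_1,\ldots,z_p$ has hazard
\[
  h(t)=\beta_0(t)+\beta_1(t)z_1+\ldots+\beta_p(t)z_p ,
\]
and least squares gives an estimator $\hat B_k$ of
$B_k(t)=\int_0^t\beta_k(u)\,du$. If $\beta_k$ is nonincreasing then $B_k$ is
concave. The proposal of \cite{AM} is to estimate $B_k$ by the least concave
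majorant $\tilde B_k$ of $\hat B_k$, and $\beta_k$ by its slope
$\tilde\beta_k$. Their main theorem \cite[Theorem 3]{AM} gives the limit
distribution of $\tilde\beta_k(t_0)$, and its companion \cite[Theorem 2]{AM}
treats $\tilde B_k(t_0)$.

The difficulty in such results is that the majorant depends on all of
$\hat B_k$, whereas the Brownian approximation is local. There are two
established ways to deal with this. The first, due to Prakasa Rao \cite{PR},
shows that the majorant can be replaced by one over a truncated interval, both
before and after passing to the limit; see \cite{DT,LM} for the majorant
itself and \cite{AH} for a general theory. The proof in \cite{AM} checks the
six conditions of \cite{AH}, and so rests on the truncation theorem proved
there. The second and usually shorter way is Groeneboom's switch relation
\cite{G85}, applied to hazards in \cite{HW} and in a general setting in
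\cite{WC}. It turns the slope into the location of a maximum. One then proves
consistency and a rate for that location, the latter by summing maximal
inequalities over dyadic shells, shows that the limit process has a unique
maximiser, and applies the argmax theorem, cf.\ \cite[Section 3.2]{VW}.

We use neither. We observe that the majorants converge as soon as the rescaled
noise converges locally and is bounded by \emph{some} multiple of $1+|s|$. The
multiple need not be small, and so one maximal inequality, for one martingale
running through the whole observation interval, is enough.

The ingredients have earlier sources. The rescaling is that of \cite{PR,AH},
and the use of concavity to bound the drift appears in \cite{AH,AM}. Dividing
the increments of a martingale by a weight and integrating by parts is a
classical way to obtain inequalities of the type of \cite{HR,BM}, and Gill
\cite{Gill} used it in survival analysis. Lemma \ref{lem:majorant} is an
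elementary case of the stability of convex hulls and subgradients known in
variational analysis, cf.\ \cite{RW}. The shift invariance of Brownian motion
with parabolic drift is exploited in \cite{G85,G89}. Our contribution is to
combine these so that no localisation of the majorant is required.

Two statements of \cite{AM} are false as printed, and we prove them in
corrected form. The scaling constant for $\tilde\beta_k$ has to be changed,
and $\tilde B_k(t_0)$ has to be centered at $\hat B_k(t_0)$ instead of
$B_k(t_0)$. Note \ref{note:corrections} shows that both changes are forced.

Sections \ref{sec:model} and \ref{sec:estimator} set up the model and the
estimator. Section \ref{sec:limit} contains the whole proof. Lemma
\ref{lem:clt} gives the local limit of the noise, Lemma \ref{lem:linear} the
linear bound, and Lemma \ref{lem:majorant} the convergence of majorants.
Theorem \ref{thm:main} then states in particular that
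\[
  n^{1/3}\Big(\frac{2}{|\beta_k'(t_0)|\,\sigma_k^2}\Big)^{1/3}
  \big(\tilde\beta_k(t_0)-\beta_k(t_0)\big)\ \dto\ S(-s^2+w(s))'(0),
\]
where $S$ is the least concave majorant map, $w$ is a standard two-sided
Brownian motion and $\sigma_k^2$ is the variance parameter of \cite{AM}.
Theorem \ref{thm:increasing} covers increasing $\beta_k$. Section
\ref{sec:examples}, which the proof does not use, gives two examples that
delimit the result, and Section \ref{sec:discussion} is a brief discussion.

\section{The survival analysis model}\label{sec:model}

Individuals $i=1,2,\ldots$ have given covariates $z_{1i},\ldots,z_{pi}$, and
we put $z_{0i}=1$. The first $n$ of them are followed from time $0$, subject
to independent right-censoring, over an arbitrary compact interval
$[0,\kappa]$. Random and time-dependent covariates are treated in Note
\ref{note:covariates}.

Let $N_i$ count the observed failure of individual $i$, let $Y_i$ be the
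left-continuous at-risk indicator, so that $Y_i(0)=1$, and let $Y(t)$ be the
matrix with entries $Y_{ij}(t)=Y_i(t)z_{ji}$. The model says that
$N=(N_1,\ldots,N_n)^T$ is a multivariate counting process with
\[
  dN_i(t)=\lambda_i(t)\,dt+dM_i(t),\qquad
  \lambda_i(t)=\sum_{g=0}^pY_{ig}(t)\beta_g(t),
\]
where the $M_i$ are martingales and $\beta=(\beta_0,\ldots,\beta_p)$ is
integrable on $[0,\kappa]$. With $J(t)$ the indicator that $Y(t)$ has full
rank, Aalen's estimator is
\[
  \hat B(t)=\int_0^tJ(u)\,\big(Y(u)^TY(u)\big)^{-1}Y(u)^T\,dN(u).
\]

For predictable, locally bounded $\xi_i$, the process
$U=\sum_i\int\xi_i\,dM_i$, started from zero at a fixed time, is a locally
square integrable martingale with
$\langle U\rangle=\sum_i\int\xi_i^2\lambda_i\,dt$. We use two textbook facts
about such processes on an interval $[b,b']$, where time may have been changed
affinely.

\begin{itemize}
\item \emph{Lenglart's inequality} \cite[Section II.5.2]{ABGK}. For $x,y>0$,
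\[
  P(\sup|U|>x)\le y/x^2+P(\langle U\rangle(b')>y).
\]
\item \emph{Rebolledo's theorem} \cite[Theorem II.5.1]{ABGK}. Suppose that
$\langle U_n\rangle(s)\pto V(s)$ for each $s$, with $V$ continuous and
deterministic, and that $\max_i\sup|\xi_{ni}|\pto0$. Then $U_n$ converges in
distribution in $D[b,b']$ to the continuous Gaussian martingale with variance
function $V$. (The second condition makes the Lindeberg sum vanish with
probability tending to one.)
\end{itemize}

\section{The order restricted estimator}\label{sec:estimator}

For a function $f$ that is bounded above on an interval, let $S(f)$ be its
least concave majorant on that interval, and let $S(f)'$ be the left
derivative. The map $S$ commutes with adding an affine function, with
multiplying by a positive constant, and with affine changes of the variable.

Fix $k\in\{0,\ldots,p\}$. The estimators analysed in \cite[(7), (8)]{AM} are
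\[
  \tilde B_k=S(\hat B_k),\qquad \tilde\beta_k=S(\hat B_k)' .
\]
The majorant is taken over the observation interval $[0,\kappa]$, on which the
assumptions are made. Example \ref{ex:horizon} shows that a fixed compact
interval is needed. The description of $\tilde\beta_k$ as an isotonic
regression is taken up in Note \ref{note:isotonic}.

\section{The limit distribution results}\label{sec:limit}

Let $R^{(2)}_{lm}=\sum_iY_{il}Y_{im}$ and
$R^{(3)}_{lmg}=\sum_iY_{il}Y_{im}Y_{ig}$. The following are Assumptions 1 and
3 of \cite{AM}. Their Assumption 2, that
$\max_{i,j}\sup|Y_{ij}|=o_P(n^{1/2})$, need not be imposed.

\begin{assumption}\label{A}
Uniformly on $[0,\kappa]$, $n^{-1}R^{(2)}$ and $n^{-1}R^{(3)}$ converge in
probability to continuous functions $r^{(2)}$ and $r^{(3)}$.
\end{assumption}

\begin{assumption}\label{B}
The matrix $r^{(2)}(t)$ is invertible for each $t\in[0,\kappa]$.
\end{assumption}

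Fix $t_0\in(0,\kappa)$ and define
\[
  q(t)=\sum_{g,l,m=0}^p (r^{(2)}(t))^{-1}_{kl}\,(r^{(2)}(t))^{-1}_{km}\,
  r^{(3)}_{lmg}(t)\,\beta_g(t),\qquad \sigma_k^2=q(t_0).
\]

\begin{assumption}\label{C}
The vector $\beta$ is continuous at $t_0$, and $\sigma_k^2>0$.
\end{assumption}

Assumption \ref{C} is tacit in \cite{AM}. The constants there are negative
powers of $\sigma_k^2$. Without continuity, $\sigma_k^2$ could be altered by
changing some $\beta_g$ at the single point $t_0$, which does not affect the
data.

Put $A_n=J\,(n^{-1}R^{(2)})^{-1}$ and $H_i=\sum_l(A_n)_{kl}Y_{il}$. Then
\begin{equation}\label{eq:decomposition}
  \hat B_k(t)=\int_0^tJ\beta_k\,du+v_n(t),\qquad
  v_n(t)=\frac1n\sum_{i=1}^n\int_0^tH_i\,dM_i ,
\end{equation}
and $d\langle v_n\rangle=n^{-1}q_n\,dt$, where
\[
  q_n=\frac1n\sum_{i=1}^nH_i^2\lambda_i
     =\sum_{g,l,m=0}^p(A_n)_{kl}(A_n)_{km}\,n^{-1}R^{(3)}_{lmg}\,\beta_g .
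\]
The range of $r^{(2)}$ is a compact set of invertible matrices. Hence
$J\equiv1$ on $[0,\kappa]$ with probability tending to one, and
$A_n\to(r^{(2)})^{-1}$ uniformly in probability. It follows that
\begin{equation}\label{eq:q}
  |q_n(t)-q(t)|\le o_P(1)\,|\beta(t)|,\qquad q_n(t)\le O_P(1)\,|\beta(t)|,
\end{equation}
with random factors that do not depend on $t$. Moreover, Assumption \ref{A} at
$t=0$ says that the averages $n^{-1}\sum_{i\le n}z_{ji}^3$ converge. So
$z_{jn}^3/n\to0$, whence $\max_{i\le n}|z_{ji}|=o(n^{1/3})$ and
\begin{equation}\label{eq:jumps}
  \max_{i\le n}\ \sup_{t\le\kappa}|H_i(t)|=o_P(n^{1/3}).
\end{equation}

Until the end of the proof of Theorem \ref{thm:main} we suppose that
Assumptions \ref{A}--\ref{C} hold, that $\beta_k$ is nonincreasing, and that
$\beta_k'(t_0)=-2a<0$. Let $d_n=(\sigma_k^2/(a^2n))^{1/3}$, and on
$I_n=\{s:t_0+sd_n\in[0,\kappa]\}$ define
\[
  \tilde v_n(s)=\frac{v_n(t_0+sd_n)-v_n(t_0)}{ad_n^2},\qquad
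  g_n(s)=\int_0^s\frac{\beta_k(t_0+ud_n)-\beta_k(t_0)}{ad_n}\,du .
\]
We extend $\tilde v_n$ to $\R$ by its values at the endpoints of $I_n$. The
assumptions on $\beta_k$ give at once that
\begin{equation}\label{eq:g}
  g_n\text{ is concave},\qquad g_n(0)=0,\qquad
  g_n(s)\to-s^2\text{ locally uniformly}.
\end{equation}
The increments of $\tilde v_n$ to the right of any fixed point of $I_n$ form a
local martingale, and by the choice of $d_n$,
\begin{equation}\label{eq:bracket}
  d\langle\tilde v_n\rangle(s)=\sigma_k^{-2}\,q_n(t_0+sd_n)\,ds
  \qquad\text{on }I_n .
\end{equation}

\begin{lemma}\label{lem:clt}
$\tilde v_n\dto w$ in $D(\R)$, where $w$ is a standard two-sided Brownian
motion.
\end{lemma}

\begin{proof}
Fix $c>0$ and consider $\tilde v_n(s)-\tilde v_n(-c)$ on $[-c,c]$. Its
predictable variation tends to $s+c$ in probability, by \eqref{eq:bracket},
\eqref{eq:q} and the continuity of $\beta$ and $q$ at $t_0$. Its integrands
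$H_i/(and_n^2)$ are uniformly $o_P(1)$ by \eqref{eq:jumps}. By Rebolledo's
theorem it converges to a Brownian motion started at time $-c$. Subtracting
the value at $s=0$ gives $\tilde v_n\dto w$ on $[-c,c]$, and $c$ is arbitrary.
\end{proof}

The next lemma is the only tail estimate that we need.

\begin{lemma}\label{lem:linear}
$\Gamma_n:=\sup_s|\tilde v_n(s)|/(1+|s|)=O_P(1)$.
\end{lemma}

\begin{proof}
Let $\phi(s)=1+|s|$ and $U_n=\int d\tilde v_n/\phi$, the integral starting at
the left endpoint of $I_n$. Choose $\eta>0$ so that $\beta$ is bounded on
$[t_0-\eta,t_0+\eta]$. By \eqref{eq:bracket} and \eqref{eq:q}, splitting at
$|s|=\eta/d_n$, the total predictable variation of $U_n$ is at most
\[
  O_P(1)\int_{I_n}\frac{|\beta(t_0+sd_n)|}{(1+|s|)^2}\,ds
  \le O_P(1)\Big(2\sup_{|t-t_0|\le\eta}|\beta(t)|
      +\frac{d_n}{\eta^2}\int_0^\kappa|\beta(t)|\,dt\Big)=O_P(1).
\]
Thus $\sup|U_n|=O_P(1)$ by Lenglart's inequality. For $s\in I_n$ of either
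sign, pathwise integration by parts gives
\[
  \tilde v_n(s)=\int_0^s\phi\,dU_n=\phi(s)U_n(s)-U_n(0)-\int_0^sU_n\,d\phi ,
\]
so that $|\tilde v_n(s)|\le2\phi(s)\sup|U_n|$.
\end{proof}

The passage to the majorants is deterministic.

\begin{lemma}\label{lem:majorant}
Let $I_n$ be compact intervals whose endpoints tend to $-\infty$ and $\infty$,
and let $y_n=g_n+u_n$ on $I_n$. Suppose that $g_n$ satisfies \eqref{eq:g},
that $u_n\to u$ locally uniformly, and that $|u_n(s)|\le\Gamma(1+|s|)$ for
some $\Gamma<\infty$ and all $n$ and $s$. Put $y(s)=-s^2+u(s)$ on $\R$. Then
$S(y_n)\to S(y)$ pointwise. If $S(y)$ is differentiable at $0$, then also
$S(y_n)'(0)\to S(y)'(0)$.
\end{lemma}

\begin{proof}
The function $y$ is bounded above, so $S(y)$ is finite. Fix $x\in\R$ and
$\varepsilon>0$, and let $\ell$ be a supporting line of $S(y)$ at $x$. Thus
$\ell\ge y$ and $\ell(x)=S(y)(x)$. Choose $K\ge1$ so large that
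\[
  \Gamma(1+|s|)-K|s|/2\le\ell(s)\qquad\text{for all }|s|\ge1 .
\]
For large $n$ we have $y_n\le\ell+\varepsilon$ on $[-K,K]$ and
$g_n(\pm K)\le-K^2/2$. Since $g_n$ is concave and $g_n(0)=0$, the latter gives
$g_n(s)\le-K|s|/2$, and hence $y_n(s)\le\ell(s)$, for $|s|\ge K$. So
$\ell+\varepsilon$ majorises $y_n$ on all of $I_n$, and it follows that
$\limsup S(y_n)(x)\le S(y)(x)$.

Conversely, $\liminf S(y_n)$ is concave, being a lower limit of concave
functions, and it majorises $y$. So it is at least $S(y)$.

Finally, for $h>0$ and large $n$, concavity gives
\[
  \frac{S(y_n)(h)-S(y_n)(0)}{h}\ \le\ S(y_n)'(0)\ \le\
  \frac{S(y_n)(0)-S(y_n)(-h)}{h}.
\]
Let $n\to\infty$ and then $h\downarrow0$.
\end{proof}

We can now prove the main result. Write $Z=S(-s^2+w(s))$, which is almost
surely finite since $w(s)/s\to0$ as $|s|\to\infty$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A}--\ref{C}, let $\beta_k$ be nonincreasing and
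differentiable at $t_0$ with $\beta_k'(t_0)<0$. Then, jointly as $n\to\infty$,
\begin{align*}
  n^{2/3}c_1(t_0)\big(\tilde B_k(t_0)-\hat B_k(t_0)\big)&\ \dto\ Z(0),\\
  n^{1/3}c_2(t_0)\big(\tilde\beta_k(t_0)-\beta_k(t_0)\big)&\ \dto\ Z'(0),
\end{align*}
where
\[
  c_1(t_0)=2^{-1/3}|\beta_k'(t_0)|^{1/3}(\sigma_k^2)^{-2/3},\qquad
  c_2(t_0)=2^{1/3}|\beta_k'(t_0)|^{-1/3}(\sigma_k^2)^{-1/3}.
\]
\end{theorem}

\begin{proof}
$(i)$ \emph{Rescaling.} Let $y_n=g_n+\tilde v_n$ on $I_n$. On the event
$\{J\equiv1\}$, whose probability tends to one, \eqref{eq:decomposition} gives
\[
  \hat B_k(t_0+sd_n)=\hat B_k(t_0)+\beta_k(t_0)\,sd_n+ad_n^2\,y_n(s).
\]
Since $1/(ad_n^2)=n^{2/3}c_1(t_0)$ and $1/(ad_n)=n^{1/3}c_2(t_0)$, the two
left-hand sides in the theorem then equal $S(y_n)(0)$ and $S(y_n)'(0)$.

$(ii)$ \emph{$Z$ is almost surely differentiable at $0$.} For fixed $x$, the
process $s\mapsto-(x+s)^2+w(x+s)$ differs by an affine function from
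$-s^2+w(x+s)-w(x)$, which has the law of $-s^2+w(s)$. So the probability that
$Z$ has a corner at $x$ does not depend on $x$. A concave function has at most
countably many corners, so by Fubini's theorem this probability is zero.

$(iii)$ \emph{Passing to the limit.} By Lemmas \ref{lem:clt} and
\ref{lem:linear}, $(\tilde v_n,\Gamma_n)$ is tight in $D(\R)\times\R$. By the
theorems of Prohorov and Skorokhod \cite[Theorems 5.1 and 6.7]{Bil}, every
subsequence has a further subsequence along which copies of these pairs
converge almost surely. The copies of $\tilde v_n$ converge to a Brownian
motion $w$, and they do so locally uniformly because $w$ is continuous. They
still satisfy $|\tilde v_n(s)|\le\Gamma_n(1+|s|)$, and the convergent sequence
$\Gamma_n$ is bounded. Lemma \ref{lem:majorant} and $(ii)$ therefore give
\[
  \big(S(y_n)(0),\,S(y_n)'(0)\big)\to\big(Z(0),\,Z'(0)\big)
\]
almost surely for the copies. The law of the limit does not depend on the
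subsequence, so the whole sequence converges in distribution.
\end{proof}

For nondecreasing $\beta_k$ the estimator is $\bar\beta_k=\bar S(\hat B_k)'$,
where $\bar S(f)=-S(-f)$ is the greatest convex minorant. The following is
\cite[Theorem 4]{AM}, with the corrected constant.

\begin{theorem}\label{thm:increasing}
Under Assumptions \ref{A}--\ref{C}, let $\beta_k$ be nondecreasing and
differentiable at $t_0$ with $\beta_k'(t_0)>0$. Then
\[
  n^{1/3}c_2(t_0)\big(\bar\beta_k(t_0)-\beta_k(t_0)\big)\ \dto\
  \bar S(s^2+w(s))'(0).
\]
\end{theorem}

\begin{proof}
Multiply \eqref{eq:decomposition} by $-1$. This leaves $q_n$ and
\eqref{eq:jumps} unchanged, so the argument above applies to $-\hat B_k$. The
limit is $-Z'(0)=\bar S(s^2-w(s))'(0)$, and $-w$ has the law of $w$.
\end{proof}

\begin{note}\label{note:corrections}
The variable $Z'(0)$ has the law of $2\,\mathrm{argmax}_s(-s^2+w(s))$, that
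is, of twice a Chernoff variable \cite{G85}. It is nondegenerate, so only one
positive constant can normalise $\tilde\beta_k(t_0)$ to this limit. The
constant $2^{-1/3}|\beta_k'(t_0)|^{1/3}(\sigma_k^2)^{-4/3}$ printed in
\cite[Theorems 3 and 4]{AM} equals $c_2(t_0)$ only when $\sigma_k^2=a^{2/3}$.
The slip is in the final rescaling. The unnormalised limit
$S(-as^2+\sigma_kw(s))'(0)$ in their proof has the law of $Z'(0)/c_2(t_0)$, in
agreement with Theorem \ref{thm:main}.

The constant $c_1(t_0)$ is that of \cite[Theorem 2]{AM}, but the centering
there is $B_k(t_0)$. By \eqref{eq:q}, \eqref{eq:jumps} and Rebolledo's
theorem, $\sqrt n\,v_n(t_0)$ is asymptotically normal with variance
$\int_0^{t_0}q>0$. By Theorem \ref{thm:main} the same is true of
$\sqrt n(\tilde B_k(t_0)-B_k(t_0))$. So $n^{2/3}(\tilde B_k(t_0)-B_k(t_0))$ is
not tight.
\end{note}

\begin{note}\label{note:covariates}
The form of the covariates was used only for \eqref{eq:jumps}. The theorems
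therefore hold for all predictable, locally bounded covariates, possibly
depending on $n$, such that $\max_{i,j}\|Y_{ij}\|=o_P(n^{1/3})$, where
$\|\cdot\|$ is the supremum norm on $[0,\kappa]$.

This condition again follows from Assumption \ref{A} when the rows of $Y$ come
from one sequence of independent left-continuous processes, as for i.i.d.\
data. Indeed, $D_m=\sum_{i\le m}(Y_{ij}^3-r^{(3)}_{jjj})$ satisfies
$\|D_m\|/m\pto0$. Etemadi's inequality \cite{Ete} for sums of independent
terms gives
\[
  P\big(\max_{m\le n}\|D_m\|>4\varepsilon n\big)\le
  4\max_{m\le n}P(\|D_m\|>\varepsilon n)\to0 ,
\]
and taking differences we get $\max_{i\le n}\|Y_{ij}\|^3=o_P(n)$.
\end{note}

\begin{note}\label{note:isotonic}
In \cite[(6)]{AM} the estimator is introduced as an isotonic regression of the
difference quotients of $\hat B_k$ between jump times. To give the slope of a
majorant, that regression has to be weighted by the lengths of the intervals.
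It then uses the linear interpolant of $\hat B_k$ up to the last jump time
$t_L\le\kappa$, and our theorems hold for this version too. By
\eqref{eq:jumps}, interpolation changes $y_n$ by $o_P(1)$ uniformly, which can
be absorbed into $\tilde v_n$. Also $(t_L-t_0)/d_n\pto\infty$, because $y_n$
is affine beyond this point while its limit is affine on no interval. This
endpoint is carried along as a third coordinate in step $(iii)$.
\end{note}

\section{Limits of the setting}\label{sec:examples}

We show that Assumptions 1--3 of \cite{AM} do not support two wider readings
of the theorem. First, the majorant cannot be taken over the whole half-line,
even if the assumptions hold for every $\kappa$.

\begin{example}\label{ex:horizon}
Let $p=k=1$ and $\beta_0(t)=\beta_1(t)=e^{-t}$. For $4^{m-1}\le i<4^m$, give
odd $i$ the covariate $1$ and the censoring time $m$. Give even $i$ the
covariates $0$ and $16^{-m}$ alternately, and the censoring time $m+1$. The
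covariates are bounded, and only finitely many censoring times lie in any
$[0,\kappa]$. By the law of large numbers the assumptions hold for every
$\kappa$, with the limits of a balanced two-sample design.

Let $n=4^m-1$. Each individual survives with probability at least $e^{-2}$. So,
with probability tending to one, order $n$ individuals with each of the
covariates $0$ and $1$ are at risk throughout $[0,m]$. The jumps of $\hat B_1$
there are then $O(1/n)$, and $|\hat B_1|\le c$ on $[0,m]$ for a constant $c$.

After time $m$ only even $i\ge4^{m-1}$ remain, and they fail at a total rate
of order $4^me^{-m}\to\infty$. With probability tending to $1/2$, the next
failure occurs at a time $\tau<m+1$ and has covariate $16^{-m}$, so that
$\hat B_1$ jumps up by at least $16^m/n\ge n$. For large $n$, the function
$\hat B_1(t)-\sqrt n\,t$ is then at most $c$ on $[0,\tau)$ and exceeds $c$ at
$\tau$. Its majorant over $[0,\infty)$ is therefore nondecreasing on
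$[0,\tau]$, and the resulting estimate of $\beta_1(t_0)$ is at least
$\sqrt n$.
\end{example}

Second, for covariates that change with $n$, the exponent $1/3$ in Note
\ref{note:covariates} cannot be replaced by the exponent $1/2$ of
\cite[Assumption 2]{AM}.

\begin{example}\label{ex:array}
Let $p=1$, $k=0$, $\beta_0(t)=e^{-t}$, $\beta_1=0$ and $G=e^{-B_0}$. Take
$m=\lfloor n^{1/5}\rfloor$ pairs of individuals with covariates
$\pm(n/m)^{1/2}$, which are $o(n^{1/2})$, and censor each of them when its
partner fails. All others have covariate $1$ and are uncensored. Then
$n^{-1}\sum_iY_iz_{1i}^j$ tends uniformly to $G$ for $j=0,1,3$ and to $G+2G^2$
for $j=2$. So Assumptions \ref{A}--\ref{C} hold, and
$q=\beta_0(1+2G)/(2G^2)$.

The unpaired individuals at risk have $H_i\to1/G$, and contribute $\beta_0/G$
to $q$. Since $md_n\to0$, with probability tending to one no paired individual
fails within $cd_n$ of $t_0$, for fixed $c$. The two weights $H_i$ of a pair
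at risk sum to $2(A_n)_{00}$, so the compensators of the pairs contribute
$O_P(m/(nd_n))=o_P(1)$ to $\tilde v_n$ on $[-c,c]$. Hence
$\tilde v_n\dto\rho w$, where $\rho^2=2G(t_0)/(1+2G(t_0))<1$. Lemma
\ref{lem:linear} does not use \eqref{eq:jumps}, so the proof of Theorem
\ref{thm:main} gives the limit $S(-s^2+\rho w(s))'(0)$ for the slope. This has
the law of $\rho^{2/3}Z'(0)$, which differs from that of $Z'(0)$.
\end{example}

\section{Discussion}\label{sec:discussion}

We have obtained the limit distributions of the estimators of \cite{AM} from
one application of the martingale central limit theorem, one application of
Lenglart's inequality, and Lemma \ref{lem:majorant}. The function $\beta_k$
has to be differentiable only at $t_0$, and the two limits hold jointly. The
corrected constant $c_2(t_0)$ should also be used in \cite[Theorem 3.2]{AM2},
which is derived from \cite[Theorem 3]{AM}. The minimax lower bound of
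\cite{AM} is a separate result that we have not considered.

Two features of Lemma \ref{lem:linear} keep the proof short. The martingale
$U_n$ starts at time zero of the study, so both sides of $t_0$ are handled
together, although $\tilde v_n$ need not be a martingale when read leftwards
from $t_0$. Also, Lenglart's inequality needs the predictable variation to be
bounded only in probability, which is what Assumptions \ref{A} and \ref{B}
provide. No moments of the inverse design matrix enter.

\end{document}
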